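# Compositional Policy Covers of Horizon-Independent Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Homing policies do not compose: the best policy for reaching a state need not extend the best policy for any state one step earlier. Exploration algorithms such as HOMER therefore rebuild their policy cover from scratch at every time step. We ask whether *approximate* covers compose, and prove that they do, with no cost that grows with the horizon. Every Block MDP with $N$ latent states per step, and every MDP of rank $N$, has $(1-\epsilon)$-policy covers of size $(2N/\epsilon)^{O(N)}$ in which each policy is a member of the previous cover with one step appended. If the previous policies may be mixed, $N$ policies per step give a $16^{-N}$-cover of a Block MDP. Both exponents are optimal up to a factor $O(\log N)$. The real obstacle to appending is lack of information: a method that commits to its covers without seeing the later dynamics needs $H^{\Omega(N)}$ policies at horizon $H$.

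## 1 Introduction

Many algorithms for rich-observation reinforcement learning explore by building a *policy cover* for each time step. This is a small set of policies that reach every state with nearly the best possible probability. The cheapest way to build the next cover is to append one step to the policies in the current one.

Misra et al. (2019) show that exactly optimal reaching policies, called homing policies, cannot be obtained this way. Their algorithm HOMER accordingly re-optimizes all earlier steps for every new target. With $N$ states per step, this creates order $NH^2$ one-step policies. Their experiments, however, use a shortcut called GPS, which tries appending first. Since a cover only has to be approximately optimal, could appending always be enough?

The difficulty is that the set of extensions must be pruned at every step, and probability lost through pruning is never recovered. The $H$ losses can multiply. This suggests that the covers must become finer, and hence larger, as the horizon grows.

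We show that they need not. Call the largest number of distinct policy prefixes kept at any step the *width*. Our main theorem bounds the width by a function of $N$ and $\epsilon$ alone. The dynamics may change arbitrarily between steps, and we assume neither mixing nor reachability. Lower bounds identify what the theorem depends on.

| Setting | Width of a $(1-\epsilon)$-cover |
|---|---|
| Rebuilding at every step, as in HOMER | up to $NH$ |
| Appending, with the dynamics known | at most $(2N/\epsilon)^{O(N)}$; $\epsilon^{-\Omega(N)}$ is necessary |
| The same, with $\epsilon=0$ | $\Omega(H)$ is necessary |
| The same, with a restricted policy class | $\Omega(\log H/\log\log H)$ can be necessary |
| Appending without seeing later steps | at most $(2NH/\epsilon)^{O(N)}$; $H^{\Omega(N)}$ is necessary |

The proof organizes time by the number of directions that a policy can carry across an interval. This number takes at most $N$ values, so each policy suffers $O(N)$ losses however long the horizon is. The main step is a splicing lemma: a long policy that carries as many directions as possible can be shared by almost all the targets along its way.

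## 2 Preliminaries

We consider a layered episodic MDP with countable observation sets $\mathcal X_1,\dots,\mathcal X_H$, finitely many actions, a fixed start distribution and transition function $T$. Let $\Upsilon$ be the class of all randomized one-step policies. This is the class for which Misra et al. (2019, Appendix A) prove non-compositionality. A policy for step $h$ is a sequence of $h-1$ members of $\Upsilon$.

Write $\eta(x)=\max_\pi \mathbb P_\pi(x)$, and discard observations with $\eta(x)=0$. Sets of policies $\Psi_{1:H}$ form an *$\alpha$-cover* if
$$\max_{\psi\in\Psi_h}\mathbb P_\psi(x)\ge\alpha\,\eta(x)\qquad\text{for all }h\text{ and }x\in\mathcal X_h .$$
In a Block MDP this is equivalent to the usual condition on latent states.

**Normalized occupancies.** For $x\in\mathcal X_h$, let $d^\pi_h(x)=\mathbb P_\pi(x)/\eta(x)\in[0,1]$. Let $K_h$ be the set of these functions and $\mathcal L_h$ its linear span. The *visitation rank* of the MDP is $\max_h\dim\mathcal L_h$.

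**Environment assumptions.** Our main theorem assumes only that the visitation rank is at most $N$. This holds whenever the transition function has rank at most $N$ at each step.

It also holds when each step has at most $N$ backward kinematically inseparable (KI) classes. Observations $x,x'$ are backward KI when $T(x\mid\cdot,\cdot)$ and $T(x'\mid\cdot,\cdot)$ are proportional (Misra et al., 2019, Appendix B), and we treat $\mathcal X_1$ as one class. Every $d_h^\pi$ is then constant on each class. In a Block MDP there are no more classes than latent states. Throughout, $N$ is counted per step.

## 3 Compositional Policy Covers

**Definition 1 (Compositionality).** Let $\Psi_1$ consist of the empty policy. The sequence $\Psi_{1:H}$ is *compositional* if every member of $\Psi_{h+1}$ has the form $\psi\circ\pi$ with $\psi\in\Psi_h$ and $\pi\in\Upsilon$. It is *mixture-compositional* if $\psi$ may instead be a mixture over $\Psi_h$, drawn once per episode. Its *width* is $\max_h|\Psi_h|$.

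The first notion is the form of policy that GPS produces. The second is the one in the non-compositionality lemma of Misra et al. We prove our main upper bound for the stricter notion and all lower bounds for the more permissive one.

A compositional sequence is a tree of policy prefixes whose branches may end at any step. We grow such trees by attaching branches, and we measure their quality as follows.

**Definition 2 (Density).** For $d,f\in K_h$, write $d\succeq_\theta f$ if $d+\theta k\ge f$ pointwise for some $k\in K_h$. The set $\Psi_h$ is *$\theta$-dense* if for every $f\in K_h$ some $\psi\in\Psi_h$ has $d_h^\psi\succeq_\theta f$.

A $\theta$-dense set contains a $(1-\theta)$-optimal policy for every bounded reward $R:\mathcal X_h\to[0,\infty)$. To see this, take $f$ optimal for $R$, multiply the inequality by $\eta R$, and sum.

**Lemma 1 (Connecting).** *Suppose that $\Psi_s$ is $\theta$-dense, $s\le t$ and $\gamma\in(0,1)$. There are at most $n_\gamma=\lceil 2N^2/\gamma\rceil^N$ extensions of members of $\Psi_s$ to step $t$ that form a $(\theta+\gamma)$-dense set. They depend only on $\Psi_s$ and the dynamics up to step $t$.*

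We call this operation *connecting $t$ from $s$*. Proofs are in the appendices.

### 3.1 What Standard Pruning Gives

**Proposition 1.** *Let the visitation rank be at most $N$, and let $H\ge2$.*

1. *Connecting every step from the previous one gives a compositional $(1-\epsilon)$-cover of width at most $\lceil 2N^2H/\epsilon\rceil^N$.*
2. *Connecting along dyadic intervals gives one of width at most $b\lceil 2N^2b/\epsilon\rceil^N$, where $b=\lceil\log_2H\rceil$.*

These are the familiar trimming and merge-and-reduce arguments. Both choose the connections without looking at the dynamics, and both leave a dependence on $H$.

## 4 Building a Cover of Bounded Width

Running a policy $\pi$ from step $s$ to step $t$ maps $\mathcal L_s$ linearly into $\mathcal L_t$. Appendix A chooses coordinates in which this map is a matrix $A^\pi_{s,t}$ of norm at most $\Lambda=2N^2$. Let $\sigma_r$ denote the $r$-th singular value, taken to be zero when $r$ exceeds a dimension of the matrix. Set
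$$\gamma=\frac{\epsilon}{6N},\qquad \delta_r=\Big(\frac{\gamma}{32\Lambda^4}\Big)^r,\qquad m_r=2\Big\lceil\frac{8\Lambda^4}{\delta_r\gamma^2}\Big\rceil .$$

**Checkpoints.** Let $\mathcal C_{N+1}=\{1,\dots,H\}$. For $r=N,\dots,1$, define $\mathcal C_r\subseteq\mathcal C_{r+1}$ greedily. Its first element is $1$. The element after $s$ is the least $t>s$ in $\mathcal C_{r+1}$, if there is one, such that
$$\sigma_r(A^\nu_{s,t})\le\delta_r\quad\text{for every policy }\nu. \tag{1}$$
Consecutive elements of $\mathcal C_{N+1}$ also satisfy (1) with $r=N+1$, because all these matrices have rank at most $N$. We will see that $\mathcal C_1=\{1\}$. Stage $r$ below extends density from $\mathcal C_r$ to $\mathcal C_{r+1}$.

> **Construction 1.** Start with the empty policy. For $r=1,\dots,N$ and each $s\in\mathcal C_r$, put $m=m_r$ and do the following.
>
> 1. List the elements $s=t_0<t_1<\cdots$ of $\mathcal C_{r+1}$ from $s$ up to, but excluding, the next element of $\mathcal C_r$ (or to the end, if there is none). Call the last one $e$. If $e=s$, skip the remaining items.
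> 2. Choose $\pi$ with $\sigma_r(A^\pi_{s,e})>\delta_r$. It exists because $e\notin\mathcal C_r$.
> 3. *Trunks.* Take the launch steps in $[s,e]$ given by Lemma 3 in Appendix B. Connect each of them from $s$, and continue the resulting policies with $\pi$ until step $e$.
> 4. *Exceptional checkpoints.* Connect $t_j$ from $s$ if $1\le j<m$, or if $j\ge m$ and $(t_{j-m},t_j]$ contains a launch step.
> 5. *Ordinary checkpoints.* Serve every other $t_j$ with $j\ge m$ by at most $n_\gamma$ branches that leave the trunks at step $t_{j-m}$.

The number of launch steps, and hence of exceptional checkpoints, is bounded independently of $e-s$. There may be arbitrarily many ordinary checkpoints, but at most $m$ of them have branches at any one step.

## 5 Theoretical Analysis

**Theorem 1 (Main Result).** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1)$, every MDP of visitation rank at most $N$ has a compositional sequence $\Psi_{1:H}$ of width at most $(2N/\epsilon)^{CN}$ such that*
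$$\max_{\psi\in\Psi_h}\mathbb E_\psi[R(x_h)]\ \ge\ (1-\epsilon)\max_\pi\mathbb E_\pi[R(x_h)]$$
*for all $h$ and all bounded $R:\mathcal X_h\to[0,\infty)$. In particular, $\Psi_{1:H}$ is a $(1-\epsilon)$-cover.*

The bound does not involve the horizon, the numbers of actions and observations, or the reachability parameter. For fixed $N$ and $\epsilon$, all $H$ covers together use $O(H)$ one-step policies.

With mixtures, a horizon-independent guarantee is possible at HOMER's own cover size.

**Theorem 2.** *An MDP with at most $N$ backward KI classes per step has a mixture-compositional $16^{-N}$-cover of width at most $N$.*

The exponential dependence on $N$ in both theorems is necessary.

**Theorem 3.** *Let $n,\ell,W\ge1$ and $q\ge2$ be integers with $W+1\le q^{n/6}$. There is an MDP with at most $2n\ell+2$ states per step, $q$ actions and horizon at most $(W+4)^\ell$ in which every mixture-compositional $\alpha$-cover of width at most $W$ has*
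$$\alpha\le\Big(1-\frac1{16q^2}\Big)^\ell .$$

Three choices of parameters are of interest.

- **High accuracy.** For $\epsilon\le1/2$ and $N\ge92$, take $\ell=45$, $n=\lfloor(N-2)/90\rfloor$ and $q=\max\{2,\lfloor\epsilon^{-1/2}\rfloor\}$. A $(1-\epsilon)$-cover then needs $W+1>\epsilon^{-n/24}$. So for large $N$ and $\epsilon\le1/N$, the optimal worst-case width is $\epsilon^{-\Theta(N)}$.
- **Polynomial width.** Take $q=2$, $n=\lceil6\log_2(W+1)\rceil$ and $\ell=\lfloor(N-2)/(2n)\rfloor$. Width $\mathrm{poly}(N)$ then forces $\alpha\le\exp(-\Omega(N/\log N))$, which nearly matches Theorem 2.
- **Exact covers.** Take $n=\ell=1$ and $q=(W+1)^6$. A $1$-cover then needs width greater than $H-4$, with only four states per step.

**Why does the horizon disappear?** Consider an ordinary checkpoint and a reward paid there. The trunk policy $\pi$ carries $r$ directions across the $m$ preceding windows $[t_{i-1},t_i]$. No policy carries $r+1$ directions across even one of them.

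Along a run of $\pi$, the optimal value for our reward can only decrease. It is therefore almost constant on some pair of consecutive windows. There, call an observation *bad* if following $\pi$ from it loses a noticeable amount of value. The run of $\pi$ almost never visits bad observations.

Suppose that the optimal policy often stayed among bad observations for a whole window. We could act optimally on bad observations and follow $\pi$ elsewhere. This single Markov policy would carry the $r$ directions of $\pi$ and one more, which is impossible. So the optimal policy usually reaches a place where it can switch to $\pi$ at almost no cost. The launch steps are chosen so that some trunk already matches the result of that switch.

**Using a learned model.** The construction does not need the exact dynamics. Consider a Block MDP whose latent states all have $\eta(s)\ge\eta_{\min}$. Suppose a rank-$N$ model predicts every policy's distribution at every step to within $\epsilon\eta_{\min}$ in total variation. Apply Theorem 1 to the model, with $R$ the indicator of the observations of $s$. Some policy in the tree reaches $s$ with true probability at least
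$$(1-\epsilon)(\eta(s)-\epsilon\eta_{\min})-\epsilon\eta_{\min}\ge(1-3\epsilon)\eta(s).$$

## 6 Can We Do Without Foresight or Expressive Policies?

Construction 1 consults later dynamics when it chooses a trunk. Its analysis also combines two policies observation by observation. Neither feature can simply be dropped.

**Committing as we go.** An *explorer with lookahead $L$* is a possibly randomized rule that builds a mixture-compositional sequence in order and never revises it. When choosing $\Psi_{h+1}$, it knows the exact transitions into all steps up to $h+1+L$. Thus $L=0$ already allows unlimited samples and computation for the step being appended.

**Theorem 4.** *Let $n,\ell\ge1$, $L\ge0$, $q\ge2$ and $2W\le q^{n/6}$. For every explorer with lookahead $L$ and width at most $W$, there is an MDP with at most $2n+1$ states per step, $q$ actions and horizon $H=\ell(L+3)+1$, in which some state $x\in\mathcal X_H$ has*
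$$\mathbb E\Big[\max_{\psi\in\Psi_H}\mathbb P_\psi(x)\Big]\le e^{-\ell/(32q^2)}\,\eta(x).$$

Taking $q=\lceil\ell^{1/4}\rceil$ shows that coverage decays as $\exp(-\Omega(\sqrt\ell))$ unless the width is $\ell^{\Omega(N)}$. So the first part of Proposition 1 has the right dependence on $H$, up to the constant in the exponent. It also follows that GPS cannot drop its fallback to global optimization, even with a polynomially larger cover.

**Restricting the policy class.** A one-step policy is *constant* if it takes the same action at every observation.

**Theorem 5.** *Replace $\Upsilon$ by the class of constant policies, both in Definition 1 and in the definition of $\eta$. For every $W$ there is an MDP with at most 11 states per step and horizon at most $(16W)^{16W}$ that has no mixture-compositional $(1-1/600)$-cover of width at most $W$.*

So low dimension and linearity alone do not imply Theorem 1. It depends on the freedom to choose actions separately at different observations.

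## 7 Related Work

The closest work is that of Misra et al. (2019), who prove that homing policies are non-compositional and propose GPS. Their counterexample concerns exact optimality across a single step. We know of no earlier bound on the width of approximate compositional covers in general stochastic environments.

HOMER calls policy search by dynamic programming (Bagnell et al., 2003) afresh for each step. MusIK and VoX (Mhammedi et al., 2023a,b) likewise run a new backward pass for each step. PPE (Efroni et al., 2022) does grow its cover by appending and pruning, but it assumes nearly deterministic latent dynamics. Theorem 4 explains why such a method needs some assumption.

Small covers for a *single* step follow from barycentric spanners (Awerbuch and Kleinberg, 2008), as used by Huang et al. (2023) and in VoX. We use the same device to choose coordinates. It places no constraint between the covers of different steps.

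Proposition 1 adapts state-space trimming (Woeginger, 2000) and the logarithmic method (Bentley and Saxe, 1980). Our hierarchy is inspired by factorization forests (Simon, 1990), whose depth is independent of the length of a word. It also draws on the decomposition–separation theorem for nonhomogeneous Markov chains (see Sonin, 2008). The former concerns finite semigroups and the latter uncontrolled chains, and our proofs use neither.

The lower bounds use the quadratic scoring rule, the Gilbert–Varshamov bound, and a Cantor-type embedding in the spirit of Assouad (1983).

## 8 Conclusion

Exact homing policies can require width linear in the horizon, but any fixed tolerance removes this dependence entirely. What prevents exploration by appending is not knowing which prefixes to keep.

Theorem 1 is a structural result. We do not give an oracle-efficient implementation, and its width improves on $NH$ only for long horizons, as Theorem 3 shows it must. Two questions remain. One is to close the $\log N$ gaps in the exponents. The other is whether bounded width is attainable by an explorer that has no lookahead but may attach branches to earlier steps.

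## References

- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- J. A. Bagnell, S. Kakade, J. Schneider and A. Ng. Policy search by dynamic programming. *NeurIPS*, 2003.
- J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2022.
- A. Huang, J. Chen and N. Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.
- Z. Mhammedi, D. Foster and A. Rakhlin. Representation learning with multi-step inverse kinematics. arXiv:2304.05889, 2023a.
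- Z. Mhammedi, A. Block, D. Foster and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023b.
- D. Misra, M. Henaff, A. Krishnamurthy and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. arXiv:1911.05815, 2019.
- I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 1990.
- I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 2008.
- G. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme? *INFORMS J. Comput.*, 2000.

# Appendices

**Notation and overview.** Occupancies are row vectors and value functions are column vectors, so $dV=\sum_xd(x)V(x)$. Unmarked norms are Euclidean or spectral. Appendix A collects basic properties. Appendix B proves Theorem 1, Appendix C proves Theorem 2, Appendix D proves Theorems 3 and 4, and Appendix E proves Theorem 5.

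## A Properties of Normalized Occupancies

Define the nonnegative kernels
$$M^\pi_{s,t}(x,y)=\eta(x)\,\mathbb P_\pi(x_t=y\mid x_s=x)/\eta(y).$$
They multiply over adjacent intervals, and $K_t=\bigcup_\pi K_sM^\pi_{s,t}$.

A history-dependent or mixture policy has the same marginals as the Markov policy that uses its conditional action probabilities given the current observation (Derman and Strauch, 1966). Its occupancies therefore lie in $K_h$, and $K_h$ is convex. The set $K_h$ is also compact, since it is the image of a compact product of simplices under a pointwise continuous map into a finite-dimensional space.

Two properties of Definition 2 follow:

- If $d\succeq_\theta f$, then $dM^\pi_{s,t}\succeq_\theta fM^\pi_{s,t}$.
- If $d\succeq_\theta f\succeq_{\theta'}g$, then $d\succeq_{\theta+\theta'}g$.

**A covering occupancy.** Let $n=\dim\mathcal L_h$. Choose $k_1,\dots,k_n\in K_h$ to maximize the absolute determinant in some basis. By Cramer's rule, every $k\in K_h$ is a combination of them with coefficients in $[-1,1]$, so $k\le\sum_ik_i$. Since $\max_kk(x)=1$ for every $x$, their average satisfies
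$$\bar p_h\in K_h,\qquad \bar p_h\ge1/N. \tag{2}$$

**Coordinates.** Choose *anchors* $x^1,\dots,x^n\in\mathcal X_h$ for which $|\det(k_i(x^j))|$ is at least half its supremum. Let $\chi_{h,1},\dots,\chi_{h,n}$ be the basis of $\mathcal L_h$ with $\chi_{h,i}(x^j)=\mathbf 1\{i=j\}$. Cramer's rule gives
$$|\chi_{h,i}|\le2\le2N\bar p_h. \tag{3}$$
For $f\in\mathcal L_h$, let $[f]$ be the row vector of its values at the anchors. Then $f=\sum_i[f]_i\chi_{h,i}$, so
$$\|f\|_\infty\le2\|[f]\|_1. \tag{4}$$
Let $A^\pi_{s,t}$ have rows $[\chi_{s,i}M^\pi_{s,t}]$. Then $[fM^\pi_{s,t}]=[f]A^\pi_{s,t}$, and these matrices also multiply over adjacent intervals. By (3) their entries are at most $2N$ in absolute value, so $\|A^\pi_{s,t}\|\le\Lambda=2N^2$.

**Proof of Lemma 1.** Divide $[0,1]^{\dim\mathcal L_t}$ into at most $n_\gamma$ cells of side at most $\gamma/\Lambda$. For each cell that contains some $[g]$ with $g\in K_t$, keep one such $g$. We call the kept set the *net* of $K_t$.

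If $[f]$ and $[g]$ share a cell, then $|f-g|\le\gamma/N\le\gamma\bar p_t$ by (4) and (2), so $g\succeq_\gamma f$. Write each net point as $g=dM^\nu_{s,t}$ with $d\in K_s$. Choose $\psi\in\Psi_s$ with $d_s^\psi\succeq_\theta d$, and extend $\psi$ by $\nu$. The two properties above finish the proof. ∎

**Proof of Proposition 1.** For the first part, use Lemma 1 with $\gamma=\epsilon/H$.

For the second, use $\gamma=\epsilon/b$. Connect each $t\ge2$ from the step $s$ for which $s-1$ is $t-1$ with its lowest nonzero binary digit cleared. Each step is at most $b$ connections from the root. The intervals $(s,t]$ have at most $b$ different lengths, and those of equal length are disjoint. ∎

## B Analysis of the Construction

In the next two lemmas, $\gamma,\delta\in(0,1)$, $1\le r\le N$, and
$$\delta'=\frac{\delta\gamma}{32\Lambda^3},\qquad m=2\Big\lceil\frac{8\Lambda^3}{\delta\gamma^2}\Big\rceil .$$

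### B.1 The splicing lemma

**Lemma 2 (Splicing).** *Let $t_0<\dots<t_m\le e$. Suppose that $\sigma_r(A^\pi_{t_0,e})\ge\delta$, and that $\sigma_{r+1}(A^\nu_{t_{i-1},t_i})\le\delta'$ for every $i$ and every policy $\nu$. Let $v\ge0$ be finitely supported on $\mathcal X_{t_m}$, with $\max_{k\in K_{t_m}}kv=1$, and define $V_h=\max_\nu M^\nu_{h,t_m}v$ pointwise. Then for some $i$ and some $d\in K_{t_{i-1}}$,*
$$dM^\pi_{t_{i-1},t_i}V_{t_i}\ge1-3\gamma .$$

**Proof.** By dynamic programming, one Markov policy $\pi^\star$ attains every $V_h(x)$, and $\max_{k\in K_h}kV_h=1$.

Let $u$ equal $1/N$ on the anchors of step $e$ and zero elsewhere. Put $U_h=\max_\nu M^\nu_{h,e}u$ and $Y_h=V_h+U_h$. For all $k\in K_h$, all policies $\nu$ and all $h\le h'\le t_m$,
$$kY_h\le2,\qquad M^\nu_{h,h'}Y_{h'}\le Y_h. \tag{5}$$

*Choosing two windows.* Let $p_h=\bar p_{t_0}M^\pi_{t_0,h}$. The numbers $p_hV_h\in[0,1]$ are nonincreasing in $h$. So three consecutive points $t<t'<t''$ among the $t_i$ satisfy
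$$p_tV_t-p_{t''}V_{t''}\le\beta:=\frac2m\le\frac{\delta\gamma^2}{8\Lambda^3}.$$
For $h\in[t,t']$, define
$$w_h=M^\pi_{h,t''}V_{t''},\qquad D_h=V_h-w_h\ge0,\qquad B_h=\{x:D_h(x)>\gamma Y_h(x)\}.$$
Then $p_tD_t\le\beta$, and $M^\pi_{h,h+1}D_{h+1}\le D_h$ for $t\le h<t'$.

*Switching to $\pi$.* Choose $k\in K_t$ with $kV_t=1$. Starting from $k$, follow $\pi^\star$, and switch permanently to $\pi$ at the first $h\in[t,t']$ with $x_h\notin B_h$. Let $o_h$ be the normalized occupancy of the trajectories that switch at step $h$. Let $y$ be the normalized occupancy at $t'$ of those that never switch.

Optimality of $\pi^\star$ and (5) give
$$\sum_ho_hV_h+yV_{t'}=1,\qquad\sum_ho_hY_h\le2.$$
The total occupancy at $t'$ is $d=y+\sum_ho_hM^\pi_{h,t'}\in K_{t'}$. Since $o_h$ vanishes on $B_h$,
$$dM^\pi_{t',t''}V_{t''}\ge\sum_ho_hw_h\ge\sum_ho_h(V_h-\gamma Y_h)\ge1-yV_{t'}-2\gamma .$$
It remains to show that $yV_{t'}\le\gamma$. Suppose not.

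*A hybrid policy.* Let $\nu$ follow $\pi^\star$ on each $B_h$ and $\pi$ elsewhere. Split the kernels according to whether a trajectory visits some $B_h$ with $h\in[t,t']$:
$$M^\nu_{t,t'}=G_0+G_\nu,\qquad M^\pi_{t,t'}=G_0+G_\pi .$$
Here $G_0$ accounts for the trajectories that never do, and it is the same for both policies.

Starting from $p_t$, let $o'_h$ be the normalized occupancy of the trajectories whose first such visit is at step $h$. This too is the same for both policies. Before that visit the policy is $\pi$, so $\sum_ho'_hD_h\le p_tD_t\le\beta$. The definition of $B_h$ gives $\sum_ho'_hY_h\le\beta/\gamma$. By (5),
$$p_tG_\nu Y_{t'}\le\beta/\gamma,\qquad p_tG_\pi Y_{t'}\le\beta/\gamma. \tag{6}$$

*The hybrid carries an extra direction.* Define rows and columns
$$f_i=\chi_{t_0,i}M^\pi_{t_0,t},\qquad f_*=k,\qquad c_j=M^\pi_{t',e}\mathbf 1_{x^j},\qquad c_*=V_{t'}\mathbf 1_{B_{t'}},$$
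where the $x^j$ are the anchors of step $e$ and the last product is pointwise. Let $Z$ be the matrix of all products $fM^\nu_{t,t'}c$.

We have $|f_i|\le2Np_t$, $0\le c_j\le NY_{t'}$ and $0\le c_*\le Y_{t'}$. Moreover, $f_iM^\pi_{t,t'}c_j=A^\pi_{t_0,e}(i,j)$ and $G_0c_*=0$. So (6) gives
$$Z=Z_0+E,\qquad Z_0=\begin{pmatrix}A^\pi_{t_0,e}&0\\ z&g\end{pmatrix},$$
where the last row of $E$ is zero and its other entries are at most $2\Lambda\beta/\gamma$ in absolute value. Hence
$$\|E\|\le2\Lambda^2\beta/\gamma\le\delta\gamma/(4\Lambda).$$
The entries of $z$ are values of an element of $K_e$, so they lie in $[0,1]$. Also $g\ge yV_{t'}>\gamma$, because $\nu$ agrees with $\pi^\star$ along the trajectories that never switch. Now
$$Z_0\begin{pmatrix}I&0\\-z/g&1/g\end{pmatrix}=\begin{pmatrix}A^\pi_{t_0,e}&0\\0&1\end{pmatrix}.$$
The right side has $\sigma_{r+1}\ge\delta$. The multiplier has norm at most $1+\sqrt{N+1}/\gamma\le2\Lambda/\gamma$. Therefore $\sigma_{r+1}(Z_0)\ge\delta\gamma/(2\Lambda)$, and so $\sigma_{r+1}(Z)\ge\delta\gamma/(4\Lambda)$.

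Finally, every row $f$ lies in $\mathcal L_t$, so $Z=Z_1A^\nu_{t,t'}Z_2$. Here $Z_1$ is $A^\pi_{t_0,t}$ with the row $[k]$ added. The matrix $Z_2$ is $A^\pi_{t',e}$ with the column $(\chi_{t',i}c_*)_i$ added, whose entries are at most $2N$ in absolute value by (3). Both have norm at most $2\Lambda$. Thus
$$\sigma_{r+1}(A^\nu_{t,t'})\ge\frac{\delta\gamma}{16\Lambda^3}>\delta',$$
a contradiction. ∎

### B.2 Few trunks suffice

**Lemma 3 (Launch steps).** *Suppose that $\sigma_r(A^\pi_{h,e})\ge\delta$ for all $h\in[s,e]$. There is a set of at most*
$$J=2(1+4/\gamma)^N\big(1+N\log_2(1+1/\delta')\big)$$
*launch steps in $[s,e]$, including $s$, with the following property.*

*Let $s\le t<t'\le e$ satisfy $\sigma_{r+1}(A^\pi_{t,t'})\le\delta'$, and let $\tau$ be the last launch step with $\tau\le t$. Let $V\ge0$ satisfy $kV\le1$ for all $k\in K_{t'}$. Then for every $d\in K_t$ there is $d_0\in K_\tau$ with*
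$$d_0M^\pi_{\tau,t'}V\ge dM^\pi_{t,t'}V-\gamma .$$

**Proof.** With $n=\dim\mathcal L_e$, define
$$Q_h=\{[k]A^\pi_{h,e}:k\in K_h\}\subseteq[0,1]^n,\qquad C_h=Q_h-Q_h+[-\delta',\delta']^n .$$
These sets are convex and increase with $h$, and $C_h$ is symmetric. The first launch step is $s$. The one after $\tau$ is the first $h\in(\tau,e]$ with $Q_h\not\subseteq Q_\tau+\frac\gamma2C_h$, if there is one.

*Counting.* For the $j$-th launch step $\tau_j$, choose $y_j\in Q_{\tau_j}$ witnessing the failed inclusion, with $y_1\in Q_s$ arbitrary. Then $y_j-y_i\notin\frac\gamma2C_{\tau_j}$ for $i<j$.

The volume of $C_h$ lies between $(2\delta')^n$ and $(2+2\delta')^n$. So the launch steps fall into at most $1+N\log_2(1+1/\delta')$ consecutive groups, within each of which the volume changes by at most a factor of $2$.

Let $C\subseteq C'$ be the first and last bodies in a group. The sets $y_j+\frac\gamma4C$ in that group are disjoint and lie in a translate of $(1+\frac\gamma4)C'$. Comparing volumes, the group has at most $2(1+4/\gamma)^n$ members.

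*Approximation.* We have $Q_t\subseteq Q_\tau+\frac\gamma2C_t$. So there are $d_0\in K_\tau$ and $k,k'\in K_t$ such that
$$z=d-d_0M^\pi_{\tau,t}-\tfrac\gamma2(k-k')$$
satisfies $\|[z]A^\pi_{t,e}\|\le\sqrt N\delta'$. Also $\|[z]\|\le2\sqrt N$.

Write $X=A^\pi_{t,t'}$ and $X'=A^\pi_{t',e}$. Let $X_r$ be the rank-$r$ truncation of the singular value decomposition of $X$. Then $\|X-X_r\|\le\delta'$ and $\sigma_r(X_rX')\ge\delta-\Lambda\delta'\ge\delta/2$.

So $X_r$ and $X_rX'$ both have rank $r$ and share a left kernel. Projecting off this kernel gives $\|\xi X_r\|\le(2\Lambda/\delta)\|\xi X_rX'\|$ for every row vector $\xi$. Consequently
$$\|[z]X\|\le\frac{2\Lambda}{\delta}\big(\sqrt N\delta'+2\sqrt N\Lambda\delta'\big)+2\sqrt N\delta'\le\frac{6\sqrt N\Lambda^2\delta'}{\delta}.$$
By (2), $\sum_xV(x)\le N$. By (4),
$$|zM^\pi_{t,t'}V|\le2N\sqrt N\,\|[z]X\|\le6\Lambda^3\delta'/\delta\le\gamma/2 .$$
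Since $|(k-k')M^\pi_{t,t'}V|\le1$, the claim follows. ∎

### B.3 Wrapping up the proof of Theorem 1

**The base case.** The set $K_1$ consists of the constant function $1$, so $A^\nu_{1,t}=[d_t^\nu]$. A homing policy for an anchor of step $t$ gives $\sigma_1(A^\nu_{1,t})\ge1>\delta_1$. Hence $\mathcal C_1=\{1\}$. The set $\Psi_1$ is $0$-dense.

**The inductive step.** Suppose that before stage $r$ the tree is $\theta$-dense at every step of $\mathcal C_r$. We show that afterwards it is $(\theta+6\gamma)$-dense at every step of $\mathcal C_{r+1}$. Adding branches never harms density.

Fix $s,e,\pi$ as in Construction 1 and put $\delta=\delta_r/\Lambda$. Then $\delta'=\delta_{r+1}$ and $m=m_r$. Since $A^\pi_{s,e}=A^\pi_{s,h}A^\pi_{h,e}$, we have $\sigma_r(A^\pi_{h,e})\ge\delta$ for all $h\in[s,e]$. By (1), every policy has $\sigma_{r+1}\le\delta'$ on each window $[t_{i-1},t_i]$. So Lemmas 2 and 3 apply.

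By Lemma 1, each exceptional checkpoint becomes $(\theta+\gamma)$-dense. The trunks of each launch step $\tau$ also form a $(\theta+\gamma)$-dense set at $\tau$.

Now let $t_j$ be ordinary, and let $\tau$ be the last launch step with $\tau\le t_{j-m}$. There is no launch step in $(\tau,t_j]$. Define
$$F=\{d_0M^\pi_{\tau,t_{j-m}}M^\nu_{t_{j-m},t_j}:\ d_0\in K_\tau,\ \nu\text{ a policy}\}.$$
This set is convex and compact, by the arguments of Appendix A.

Take $v$ as in Lemma 2, for the windows between $t_{j-m}$ and $t_j$. Lemma 2 followed by Lemma 3 gives $i\in(j-m,j]$ and $d_0\in K_\tau$ with $d_0M^\pi_{\tau,t_i}V_{t_i}\ge1-4\gamma$. Continuing optimally from $t_i$ yields an element of $F$ with this value. By scaling, every finitely supported $v\ge0$ and every $f\in K_{t_j}$ satisfy
$$fv\le\max_{g\in F,\ k\in K_{t_j}}(g+4\gamma k)v. \tag{7}$$

On any finite set of observations, some element of $F+4\gamma K_{t_j}$ dominates $f$. Otherwise a separating hyperplane would give a $v\ge0$ violating (7). By compactness, one element dominates $f$ everywhere. That is, some $g\in F$ has $g\succeq_{4\gamma}f$.

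For each $f$ in the net of $K_{t_j}$, take such a $g$, together with its $d_0$ and $\nu$. Choose a trunk launched at $\tau$ whose occupancy there is $\succeq_{\theta+\gamma}d_0$. This trunk follows $\pi$ from $\tau$ onwards. Attach $\nu$ to it at step $t_{j-m}$.

The new branch has occupancy $\succeq_{\theta+5\gamma}f$ at $t_j$. The net costs a further $\gamma$, so $\Psi_{t_j}$ is $(\theta+6\gamma)$-dense. After $N$ stages, every $\Psi_h$ is $\epsilon$-dense, which gives the stated guarantee.

**The width.** Within a stage, the intervals $(s,e]$ are disjoint. At any step in one of them, the stage adds:

- at most $Jn_\gamma$ trunks;
- at most $Jmn_\gamma$ branches for exceptional checkpoints;
- at most $mn_\gamma$ branches for ordinary checkpoints.

The last two counts use the fact that each step lies in $(t_{j-m},t_j]$ for at most $m$ values of $j$. The width is therefore at most $3NJmn_\gamma$, with $J$ and $m$ evaluated at $r=N$. Since $1/\delta_r=(3072N^9/\epsilon)^r$, each factor is $(2N/\epsilon)^{O(N)}$. ∎

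## C Covers of Width $N$

**Proof of Theorem 2.** Regard normalized occupancies as vectors indexed by backward KI classes, and call a sum of coordinates their *mass*. For each class $z$ at step $h$, fix $k^z\in K_h$ with $k^z(z)=1$.

We use the following fact. A nonnegative vector of mass at least $c>0$ has, for some $i\ge1$, at least $i$ coordinates of size at least $c2^{-i}$. Otherwise its sorted coordinates would sum to less than $c$.

We build $N$ *lanes*, each of which contributes one policy to every $\Psi_h$. After $j$ lanes, we maintain at each step the occupancy $p_h$ of a mixture of them, and a set of classes $G_h$, such that
$$p_h\ge2^{-j}8^{-|G_h|}\text{ on }G_h,\quad\text{and either }|G_h|\ge j\text{ or }G_h\text{ contains all classes.} \tag{8}$$
For $j=N$ this gives $p_h\ge16^{-N}$ everywhere, which proves the theorem.

**The first lane.** Take a homing policy for some $x\in\mathcal X_H$. Its occupancy satisfies $d_h\le\sum_zd_h(z)k^z$. Propagating this inequality to $x$ gives $1\le\sum_zd_h(z)$. The fact above then gives (8) for $j=1$.

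**Planning the next lane.** Assume (8) for $j$, and put $\kappa=16^{-j}$. Call step $h$ *critical* if $|G_h|=j$ and some class lies outside $G_h$.

Start from any $k_H^+\in K_H$ and work backwards. If $h$ is critical and $k_h^+$ has mass less than $1/2$ outside $G_h$, call $h$ a *refresh* step. There, choose a probability vector $\lambda$ on the classes outside $G_h$ with $\lambda(z)\ge2k_h^+(z)$, and set $k_h=\sum_z\lambda(z)k^z$. Since $k_h\ge\lambda$,
$$k_h^+\le\mathbf 1_{G_h}+k_h/2. \tag{9}$$
At all other steps set $k_h=k_h^+$. In either case, if $h>1$, choose $k^+_{h-1}\in K_{h-1}$ and a one-step policy $\pi_{h-1}$ that maps it to $k_h$. At every critical step, $k_h$ has mass at least $1/2$ outside $G_h$.

**Running the lane.** Let $g_h$ denote the occupancy of the new lane. At a refresh step, append $\pi_h$ to the mixture with occupancy $(p_h+g_h)/2$. At any other step, append $\pi_h$ to the lane itself.

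We claim that $g_h\ge(\kappa/2)k_h$. This holds at $h=1$ and is clearly preserved at steps without a refresh. At a refresh step, (8) and (9) give
$$\frac{p_h+g_h}2\ge\frac\kappa2\Big(\mathbf 1_{G_h}+\frac{k_h}2\Big)\ge\frac\kappa2k_h^+,$$
and applying $\pi_h$ gives the claim at $h+1$.

At a critical step, $g_h$ therefore has mass at least $\kappa/4$ outside $G_h$. So for some $i\ge1$, there are $i$ outside classes with $g_h\ge\kappa2^{-i-2}\ge\kappa8^{-i}$. Add them to $G_h$. Replacing $p_h$ by $(p_h+g_h)/2$ at every step gives (8) for $j+1$. ∎

## D Lower Bounds on the Width

**A gadget.** Identify the actions with $I=\{0,\frac1{q-1},\dots,1\}$. An *entrance* state leads to a uniformly random state $i\in\{1,\dots,n\}$. There, action $u$ leads to the holding state $(i,+)$ with probability $(2u-u^2)/2$, and to the holding state $(i,-)$ with probability $(1-u^2)/2$. Throughout, unassigned probability goes to an absorbing sink.

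*Reading with* $w\in I^n$ lets $(i,+)$ pass with probability $w_i$, and $(i,-)$ with probability $1-w_i$. Given entry, the probability of passing is
$$g(w)-\tfrac12\,\mathbb E(u-w_i)^2,\qquad g(w)=\frac1{2n}\sum_i(1-w_i+w_i^2)\in\big[\tfrac38,\tfrac12\big].$$
The optimum is $g(w)$.

By the Gilbert–Varshamov bound, there is a code in $I^n$ with Hamming distance at least $n/4$ and size at least
$$\frac{q^n}{\sum_{i<n/4}\binom ni(q-1)^i}\ge\Big(\frac q{1.76\,(q-1)^{1/4}}\Big)^n\ge q^{n/6}.$$

Let $\Delta=1/(16q^2)$. A policy ending at the holding states, possibly a mixture, *serves* $w$ if its conditional probability of passing exceeds $(1-\Delta)g(w)$. A policy that never enters serves nothing.

Serving $w$ implies $\mathbb E(u-w_i)^2<\Delta$. Serving two codewords $w,w'$ would therefore give $\mathbb E(w_i-w_i')^2<4\Delta=1/(4q^2)$, which contradicts their distance. So each policy serves at most one codeword.

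Write $\lambda(x)=\max_{\psi\in\Psi_h}\mathbb P_\psi(x)/\eta(x)$ for $x\in\mathcal X_h$. Let $x$ be an entrance at step $h$, and suppose that $x'$ is reached exactly by passing a later reading of this gadget with $w$. Then $\eta(x')=g(w)\eta(x)$. Every later policy is a mixture of continuations of members of $\Psi_{h+2}$, and each of these enters with probability at most $\lambda(x)\eta(x)$. Hence
$$\lambda(x')\le\lambda(x),\quad\text{and}\quad\lambda(x')\le(1-\Delta)\lambda(x)\ \text{ if no member of }\Psi_{h+2}\text{ serves }w. \tag{10}$$

**Proof of Theorem 3.** Fix codewords $w^1,\dots,w^{W+1}$. A block of level $0$ is a single state. A block of level $j$ is a gadget, occupying three steps, followed by $W+1$ blocks of level $j-1$ in consecutive time intervals.

The gadget's holding states persist until the end of the block and then go to the sink. In the step before the $i$-th inner block, they offer a choice between waiting and being read with $w^i$. Passing leads to the first state of that inner block.

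The MDP is one block of level $\ell$. Its horizon is at most $(W+4)^\ell$. Each step has at most $2n$ states from each positive level, one state of level $0$, and the sink.

In every gadget, one of the $W+1$ codewords is not served. Descend into the corresponding inner block $\ell$ times. By (10), the final state has $\lambda\le(1-\Delta)^\ell$. ∎

**Proof of Theorem 4.** Place $\ell$ gadgets in series. In each one, the holding states wait for $L$ further steps and are then read with an independent, uniformly random codeword. Passing leads to the next entrance, or to the final state $x$.

For an entrance at step $h$, the reading is the transition into step $h+L+3$. So $\Psi_{h+2}$ is chosen independently of that codeword. Given the past, the codeword is not served with probability at least $1-W/q^{n/6}\ge1/2$.

By (10), $\mathbb E\lambda(x)\le(1-\Delta/2)^\ell\le e^{-\ell/(32q^2)}$. Some fixed choice of codewords satisfies the same bound. ∎

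## E A Lower Bound for Constant Policies

**Proof of Theorem 5.** Let $S\le16W$ be the least power of $16$ greater than $W$. A *point* is a pair $P=(i,j)\in\{0,\dots,S-1\}^2$, and $i$ is its *level*. Define a metric by setting $\rho(P,P')=|i-i'|+1$ for distinct points. Let $\theta=e^{-1/(288S)}$.

**An embedding.** We construct nonnegative unit vectors $z_P\in\mathbb R^9$ with
$$\langle z_P,z_{P'}\rangle\le\theta^{\rho(P,P')}. \tag{11}$$
Write $i<S$ with $\log_{16}S$ digits $b_1,b_2,\dots$ in base 16, most significant first. Regard each digit as a vector in $\{0,1\}^4$, and put $y(i)=\sum_t3^{-t}b_t\in[0,\frac12]^4$. If $i$ and $i'$ first differ in digit $t$, then
$$\|y(i)-y(i')\|^2\ge9^{-t}/4\ge|i-i'|/(36S).$$
Let $z_{(i,j)}$ be $(y(i),y(j))/\sqrt2$, completed to unit length by a nonnegative ninth coordinate. Then
$$1-\langle z_P,z_{P'}\rangle=\tfrac12\|z_P-z_{P'}\|^2\ge\frac{|i-i'|+|j-j'|}{144S}\ge\frac{\rho(P,P')}{288S},$$
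which proves (11).

**The MDP.** Each step has nine coordinate states, a target and a sink. The start distribution on the coordinate states is $z_{(0,0)}/3$.

Action $P\to P'$ moves coordinate state $x$ to $x'$ with probability $z_P(x)z_{P'}(x')/3$. Action $P\to\mathrm{target}$ moves $x$ to the target with probability $z_P(x)/3$. These are valid because $\|z_{P'}\|_1\le3$. All remaining probability goes to the sink. At each step only some actions are *live*, and the others lead to the sink.

The schedule is built from blocks. The block of a point $P$ of level $i$ begins with one step at which $P'\to P'$ is live for every $P'$ of level at most $i$. In addition:

- If $i=S-1$, then $P\to\mathrm{target}$ is live at this step, and the block ends.
- If $i<S-1$, then $P\to(i+1,j)$ is live at this step for every $j$. The blocks of these $S$ children follow in order.

The whole schedule is the block of $(0,0)$, so $H\le S^S$.

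Because its last action is constant, each policy in $\Psi_h$ has distribution $3^{-h}c\,z_P$ on the coordinate states, for some point $P$ and weight $c\in[0,1]$. A reachable target at step $h$ has $\eta=3^{-h}$. This is attained by following its chain of enclosing blocks and using the actions $P'\to P'$ while waiting.

**A decreasing potential.** Let $\Phi_h(Q)$ be the maximum of $c\,\theta^{\rho(P,Q)}$ over $\Psi_h$. Suppose that a member of $\Psi_{h+1}$ ends with the live action $R\to R'$ and has weight $c'$. By (11) and the triangle inequality,
$$c'\theta^{\rho(R,Q)}\le\Phi_h(Q)\quad\text{for every point }Q. \tag{12}$$
Members that end with any other action have weight zero.

Consider a block of $P$ that begins at step $h$ and has children. Since $W<S$, there is a child $Q$ such that no member of $\Psi_{h+1}$ ends with $P\to Q$. Every other live action $R\to R'$ at this step has $\rho(R',Q)\ge\rho(R,P)+1$. By (12), applied with $P$, we get $\Phi_{h+1}(Q)\le\theta\,\Phi_h(P)$.

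During the blocks of the earlier children, every live action $R\to R'$ has $\rho(R',Q)\ge\rho(R,Q)$. By (12), $\Phi(Q)$ does not increase until the block of $Q$ begins.

Initially $\Phi_1((0,0))=1$. After $S-1$ descents we reach a block of level $S-1$ whose potential is at most $\theta^{S-1}\le e^{-1/576}$. By (11), no policy in the cover reaches that block's target with probability greater than $e^{-1/576}\eta<(1-1/600)\eta$. ∎
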